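# How much communication is necessary? Message-optimal cooperative tasking for multi-agent systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An undecomposable task automaton can be made decomposable by sharing more events among the agents. A shared event, however, is communicated every time it occurs. This paper lets the agents choose which occurrences to share and minimizes the number of messages. The task is a finite deterministic automaton, to be reproduced up to bisimulation. Agents communicate by rendezvous, in which they may exchange local states, and an occurrence with $k$ participants costs $k-1$ messages. Three results are proved in this model. (1) Every task with $m$ transitions has one finite-state protocol that sends at most $(2m+2)\,\mathrm{opt}+m$ messages on every execution, where $\mathrm{opt}$ is the least cost of that execution in any correct protocol. A factor linear in $m$ is unavoidable. (2) For any number of agents, the least worst-case number of messages per event can be computed to any precision, together with a finite-state protocol within that precision. (3) For at most four agents, this optimal rate is rational, exactly computable, and attained with finite memory. For five or more, it is undecidable whether one message per event suffices in the long run.

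## I. INTRODUCTION

Top-down cooperative control starts from a global task and derives local tasks whose joint execution reproduces it. Karimadini and Lin studied when a deterministic task automaton is bisimilar to the composition of its projections [2], and when this property survives event failures [3]. In [1] they turned to the design question: if a task is not decomposable, how little communication will make it so? Their method redistributes events among the agents and counts the resulting links.

A link is a coarse unit of communication. An event that needs coordination once is then transmitted forever. To communicate only when necessary, the agents must decide at each occurrence whom to involve, using only their own knowledge. That knowledge depends in turn on their earlier decisions to communicate. This paper optimizes over all such decision rules, including those with unbounded memory.

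Several forms of minimal communication have been studied. A static problem related to that of [1] is NP-complete [4]. State-dependent policies that are minimal under inclusion were constructed for two agents in [5] and for acyclic systems in [6], but minimality under inclusion does not compare the costs of incomparable policies. Closest to our setting, Abd Alrahman and Piterman [7] distribute any deterministic system up to bisimulation using state-dependent participation. They prune interactions by a quotient construction, whereas we compare against every correct implementation. Counting participants as a cost appears in [8]. The scalable commutativity rule [9] gives an implementation that is conflict-free on a commuting part of one given history. We seek one implementation that is nearly optimal on all histories.

Our protocols are asynchronous automata [10], [11]. Control of such automata with causal memory is decidable for series-parallel systems [12] and for four processes [13], and undecidable for six [14]. Those results concern qualitative goals on a prescribed architecture. Here no legal event may be disabled, the objective is quantitative, and any agents may exchange information if they pay for it. A lower bound must therefore also defeat protocols that buy the information they lack.

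For finite deterministic tasks and rendezvous communication, we obtain the following. Theorem 1 gives a protocol that is within a factor $O(m)$ of the optimum on every execution, up to an additive $m$, and shows that this order is best possible. Corollary 1 shows that a task needs either boundedly many or linearly many messages. Theorem 2 approximates the optimal worst-case rate for any team. Theorems 3 and 4 show that the rate can be determined exactly, for all tasks, if and only if the team has at most four agents.

Some ideas are borrowed. The phases of Theorem 1 follow the analysis of paging [17], and its local permissions resemble the treaties of [18]. Theorems 2 and 3 use potentials as in mean-payoff games [19], and Theorem 3 replaces histories by equivalent ones in the spirit of [12], [13]. Theorem 4 compares concurrent local decisions, as in [14], and reduces from the domino problem on surface groups [15].

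Section II fixes the model, Section III presents the results, and Section IV concludes. The new lemmas are proved in the Appendix.

## II. PROBLEM FORMULATION

### A. Definitions and notations

A *task* is a finite deterministic automaton $A=(Q,q_0,E,\delta)$ with $m$ transitions, together with local event sets $E_1,\dots,E_n$ whose union is $E$. The map $\delta$ is partial, and we write $q\cdot s$ for $\delta(q,s)$. A string $s$ is *legal* at $q$ if $q\cdot s$ is defined, and $L(A)$ is the set of strings legal at $q_0$. Without loss of generality, all states are reachable and distinct states have distinct sets of legal strings.

Let $[n]$ be the set of agents and $loc(e)=\{i: e\in E_i\}$. The event $e$ is *private* if $|loc(e)|=1$. The projection of $s$ onto $E_i$ is $s|_i$.

An *action* is a pair $a=(e,S)$ with $loc(e)\subseteq S\subseteq[n]$. It is an occurrence of $e$ with participants $S$. Its label is $\lambda(a)=e$ and its cost is $c(a)=|S|-1$. Labels concatenate and costs add along words. The set of actions is $\Sigma$. An action is *solo* if $|S|=1$, *joint* otherwise, and a *broadcast* if $S=[n]$. Two actions are *independent* if their sets of participants are disjoint.

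**Definition 1 (Protocol).** Consider sets $Z_1,\dots,Z_n$ of local states, an initial global state in $\prod_i Z_i$, and for each action $(e,S)$ a partial map from $\prod_{i\in S}Z_i$ to itself. An action is *enabled* when its map is defined, and it changes only the states of its participants. A *run* is a word of actions executable from the initial state. This system is a *protocol* for $A$ if, for every run $x$ and event $e$,

$$\lambda(x)e\in L(A)\iff x\,(e,S)\text{ is a run for some }S. \tag{1}$$

The protocol is *finite* if every $Z_i$ is finite.

Condition (1) says that the team, observed through $\lambda$, is bisimilar to $A$. As in parallel composition, an event that is not executed costs nothing.

**Remark 1.** A protocol is a parallel composition of local automata whose events carry tags: tag $e$ with $S$ and the participants' states. Conversely, any such composition that is bisimilar to $A$ after erasing tags yields a protocol, by keeping one transition for each action and tuple of participants' states. In particular, every decomposition in the sense of [1] over enlarged event sets is a protocol. Links that may be deleted are simply omitted from the $E_i$.

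Independent actions commute, and neither enables nor disables the other. Together with (1) and the minimality of $A$, this gives two facts.

- **(F1)** All runs ending in a global state $z$ lead to the same task state $\theta(z)$. Started at $z$, the protocol is a protocol for $A$ started at $\theta(z)$.
- **(F2)** If $(e,S)$ and $(e',S')$ are enabled at a reachable $z$ and $ee'$ is illegal at $\theta(z)$, then $S\cap S'\ne\emptyset$.

### B. Problem formulation

We use two published results. A *diamond automaton* is a finite deterministic automaton over $\Sigma$ with the following properties, at every state and for all independent $a,b$. If $a$ and $b$ are both defined, so is $ab$. If $ab$ is defined, then $ba$ is defined and leads to the same state. These correspond to the conditions $DC1$ and $DC2$ of [1].

**Lemma 1** ([10], [11]). From a diamond automaton one can construct a finite system of local states and partial maps, as in Definition 1, with the same runs.

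The *domino problem* on a group with a fixed finite generating set has as input a finite set of colours and a binary relation $R_\sigma$ for each generator $\sigma$. It asks for a colouring of the group in which the colours of $w$ and $w\sigma$ are always related by $R_\sigma$.

**Lemma 2** ([15], with the subgroup reduction in [16]). The domino problem is undecidable on every finitely generated group that contains the fundamental group of a closed orientable surface of genus at least two.

For $s\in L(A)$, let $\mathrm{opt}(s)$ be the least cost of a run labelled $s$ in any protocol for $A$. That protocol may be designed for $s$. The *rate* of a protocol $\Pi$ and the *optimal rate* of the task are

$$\rho(\Pi)=\limsup_{t\to\infty}\frac1t\max\{c(x): x\text{ is a run},\ |x|\le t\},\qquad \rho(A)=\inf_\Pi\rho(\Pi).$$

For a finite system, (1) is decidable, and the rate is the largest mean cost of a reachable cycle (zero if there is none).

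**Problem 1.** Given a task $A$, how close to $\mathrm{opt}(s)$ can one protocol stay for all $s\in L(A)$? Can $\rho(A)$ be computed and attained?

## III. MESSAGE-OPTIMAL COOPERATIVE TASKING

### A. Motivating examples

**Example 1.** Let $E_1=\{a\}$ and $E_2=\{b\}$, and let $L(A)$ consist of the prefixes of $ab\{a,b\}^*$. A static decomposition must share $a$ or $b$, so its rate is $1$. A protocol need only share the first occurrence of $b$, and sends one message in total.

**Example 2.** For $k\ge1$, let $A_k$ have the states $(\mathbb Z_k\times\{0,1\}^2)\setminus\{(0,1,1)\}$ and the initial state $(0,0,0)$. Agent 1 has private events $a,a'$ and agent 2 has private events $b,b'$. The event $a$ increments the first coordinate and $b$ decrements it. The events $a'$ and $b'$ flip the second and third coordinates, respectively. An event is illegal exactly when it would lead to $(0,1,1)$. Thus $m\le16k$.

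In the initial state $a'$ and $b'$ are legal but $a'b'$ is not. By (F2), one of them needs a joint action, and the protocol must commit before it knows which will occur.

### B. Near-optimality on every execution

We first identify the strings that might be executed without communication.

**Definition 2 (Free strings and safe families).** For each $i$, let $U_i$ be a nonempty prefix-closed set of strings of private events of agent $i$. These sets are *compatible* at $q$ if, for every choice of $u_i\in U_i$, all interleavings of $u_1,\dots,u_n$ are legal at $q$ and lead to the same state.

A string $s$ is *free* at $q$ if its events are private and the sets of prefixes of $s|_1,\dots,s|_n$ are compatible at $q$.

Let $T_i$ be a set of transitions labelled by private events of agent $i$. A *$T_i$-path* is the label of a path from $q$ inside $T_i$. The family $(T_i)$ is *safe* at $q$ if the sets of $T_i$-paths are compatible at $q$.

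By (F1), a factor of a run that has cost zero has a free label. The next lemma shows that one free string certifies a whole family of executions.

**Lemma 3.** Let $s$ be free at $q$, and let $T_i$ be the set of transitions on the path $s|_i$ from $q$. Then $(T_i)$ is safe at $q$. Moreover, safety of a family can be tested in polynomial time.

*Proof:* Appendix A.

Each agent can therefore run the task on its own events alone, and speak only when it takes a new transition.

**Algorithm 1.** The execution is divided into phases. Agent 1 acts as coordinator and stores the task state $q$ at the start of the phase and sets $T_1,\dots,T_n$, initially empty. Agent $i$ is *active* if $T_i\neq\emptyset$, and then stores $T_i$ and a state $q_i$. For an inactive agent, $q_i$ means $q$. An event $e$ is handled by the first applicable rule.

1. If $e$ is private to $i$ and $(q_i,e)\in T_i$, then $e$ is enabled as a solo action, which sets $q_i:=q_i\cdot e$.
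2. If $e$ is private to $i$, $(q_i,e)$ is a transition, and adding it to $T_i$ keeps the family safe at $q$, then $e$ is enabled with participants $\{1,i\}$. The transition is added and $q_i:=q_i\cdot e$.
3. Otherwise the participants are $loc(e)$, agent 1 and the active agents. They choose $T_i$-paths $u_i$ from $q$ to $q_i$, and enable $e$ if $q\cdot u_1\cdots u_ne$ is defined. This action ends the phase: that state becomes the new $q$, and all $T_i$ are emptied.

**Theorem 1.** For every task with $m$ transitions and any number of agents, Algorithm 1 is a finite protocol, and each of its runs $x$ satisfies

$$c(x)\le(2m+2)\,\mathrm{opt}(\lambda(x))+m.$$

It uses polynomially many bits of memory and polynomial time per event. Conversely, if a protocol for $A_k$ satisfies $c(x)\le\alpha\,\mathrm{opt}(\lambda(x))+\beta$ on all runs, for constants $\alpha,\beta\ge0$, then $\alpha\ge k\ge m/16$.

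*Proof:* Each rule can be evaluated by its participants, in polynomial time by Lemma 3. Let $s$ be the string executed so far in the current phase. By induction, $q_i=q\cdot s|_i$, the set $T_i$ consists of the transitions on this path, and the family is safe. Hence Rules 1 and 2 enable only legal events.

The current task state is $q\cdot s|_1\cdots s|_n$. By safety, any factor $s|_i$ can be moved to the front, replaced by $u_i$, and moved back. So Rule 3 computes the current state and enables exactly the remaining legal events. This proves (1).

Consider a completed phase with string $se$. It is not free at $q$, since otherwise Lemma 3 would make Rule 1 or 2 applicable to $e$. Any run of any protocol with the same label therefore pays at least $d=\max(1,|loc(e)|-1)$ on this factor. Algorithm 1 pays at most $m$ for Rule 2. At most $m$ agents are active, so it pays at most $m+|loc(e)|$ for Rule 3. The total is at most $(2m+2)d$. An unfinished phase costs at most $m$, and summing gives the upper bound.

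Now fix a protocol for $A_k$. Whenever the task is in its initial state, Example 2 lets us extend the run by a block $a'a'ab$ or $b'b'ab$ of cost at least $1$. The block returns the task to its initial state. We obtain a run of cost at least $kt$ labelled $s_1\cdots s_t$, where each $s_j$ consists of $k$ blocks.

Each $s_j$ is free. Indeed, number its blocks $0,\dots,k-1$ and let $I$ index those of the first kind. The second coordinate is $1$ only when the number of $a$'s lies in $I$. The third is $1$ only when the number of $b$'s lies in $\{0,\dots,k-1\}\setminus I$. So no interleaving reaches $(0,1,1)$, and the state depends only on letter counts.

Write $s_j=s_j'b$ and define a second protocol. In stage $j$, agent $i$ may execute the successive letters of $s_j'|_i$ as solo actions. Every other legal event is joint; the two positions determine the task state. A joint action that completes $s_j$ with $j<t$ starts the next stage. After any other joint action, all events are joint. This protocol shows that $\mathrm{opt}(s_1\cdots s_t)\le t$. Thus $kt\le\alpha t+\beta$ for all $t$. ∎

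Call a transition *recurrent* if it lies on a cycle of the minimal automaton $A$.

**Corollary 1.** Suppose that all recurrent transitions carry private events, and that $q\cdot e'e=q\cdot ee'$ whenever $e,e'$ label successive recurrent transitions from $q$ and belong to different agents. Then Algorithm 1 sends a bounded number of messages. Otherwise $\rho(A)\ge1/(|Q|+1)$.

*Proof:* Under the hypothesis, consider a path inside a strongly connected component. Exchanging adjacent events of different agents gives a path with the same endpoints, hence inside the same component. So such paths are free. Each completed phase then contains a non-recurrent transition, and there are fewer than $|Q|$ completed phases.

If the hypothesis fails, some closed walk of length at most $|Q|+1$ contains a factor that is not free. Every traversal of it costs a message. ∎

### C. Approximating the optimal rate

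For rational $r>0$, define the *excess* of a word of actions by $\xi(x)=c(x)-r|x|$. If $r>\rho(\Pi)$, the excess of the runs of $\Pi$ is bounded above. If it is bounded above, then $\rho(\Pi)\le r$. Excesses are integer multiples of a fixed fraction, so every nonempty set of them that is bounded above has a maximum.

An occasional broadcast costs little, and it lets the agents forget everything except the task state.

**Lemma 4.** For every $N\ge1$ and rational $r>\rho(A)+n/N$, some protocol with at most $|Q|(|\Sigma|+1)^{nN}$ states per agent has rate at most $r$.

*Proof:* Appendix B.

**Theorem 2.** Given a task with any number of agents and a rational $\varepsilon>0$, one can compute a finite protocol $\Pi$ and its rate, with $\rho(A)\le\rho(\Pi)\le\rho(A)+\varepsilon$.

*Proof:* Take $N\ge n/\varepsilon$. Enumerate the finitely many protocols within the bound of Lemma 4 and return one of least rate. Its rate is at most every rational $r>\rho(A)+n/N$. ∎

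### D. Exact solution for at most four agents

The memory in Lemma 4 grows with the precision. With at most four agents, two independent joint actions must belong to complementary pairs, and this allows a bound independent of the precision.

**Lemma 5.** Let $n\le4$. There is a number $B$, computable from the task, such that for every rational $r>\rho(A)$ some diamond automaton with at most $B$ states satisfies (1) and has rate at most $r$.

*Proof:* Appendix C.

**Theorem 3.** For every task with at most four agents, $\rho(A)$ is rational. One can compute it exactly, together with a finite protocol that attains it.

*Proof:* Among the diamond automata with at most $B$ states that satisfy (1), choose one of least rate. This rate is at most $\rho(A)$ by Lemma 5. By Lemma 1 it is the rate of a finite protocol, so it equals $\rho(A)$. ∎

### E. Undecidability for five agents

Name the agents by $\mathbb Z_5$. Consider the group

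$$W=\langle\sigma_0,\dots,\sigma_4\mid\sigma_i^2=1,\ \sigma_i\sigma_{i+1}=\sigma_{i+1}\sigma_i\rangle,$$

and let $\pi:W\to\mathbb Z_2^5$ count each generator modulo $2$.

A *constraint system* consists of a finite set $V$ of Boolean variables, disjoint subsets $V_0,\dots,V_4$, and a 3-CNF formula $\varphi_\omega$ for each $\omega\in\mathbb Z_2^5$. Each clause has exactly three literals, possibly repeated, with the negative ones first. A *solution* gives each $w\in W$ an assignment $\chi_w$ satisfying $\varphi_{\pi(w)}$, such that $\chi_w$ and $\chi_{w\sigma_j}$ agree on $V_j$ for all $j$.

**Lemma 6.** It is undecidable whether a constraint system has a solution.

*Proof:* Appendix D.

We turn a constraint system into a task with the following events.

- A *move* $\sigma_i$ for each $i$, with $loc(\sigma_i)=\{i-1,i+1\}$. Distinct moves have disjoint locations exactly when they commute in $W$.
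- A *probe* $g(v,\omega,i)$, private to agent $i$, for each $v\in V$, $\omega$ and $i$. If $v\in V_j$, then $g(v,\omega,i)$ and $g(v,\omega+\pi(\sigma_j),i)$ name the same event.
- A *check* $f_C$, private to agent $0$, for each clause $C$.
- An event $\#$ located at all five agents, and an event $d$ private to agent $0$.

Probes and checks are called *tests*. The following unordered pairs of tests *clash at $\omega$*:

- $g(v,\omega,i)$ and $g(v,\omega,i+1)$, for all $v$ and $i$;
- $f_C$ and the probe of $\ell_k$, for each clause $C=\ell_1\vee\ell_2\vee\ell_3$ of $\varphi_\omega$ and $k=1,2,3$. The *probe of $\ell_k$* is $g(v,\omega,k)$ if $\ell_k=\neg v$, and $g(v,\omega,k+1)$ if $\ell_k=v$.

The main states of the task are the vectors $\omega$, the pairs $(\omega,t)$ with $t$ a test, and a state $\top$. The initial state is the zero vector. The transitions are as follows.

1. From $\omega$, each move $\sigma_j$ leads to $\omega+\pi(\sigma_j)$, and each test $t$ leads to $(\omega,t)$.
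2. If $t$ is a probe of agent $i$ and $j\in\{i+2,i+3\}$, then $\sigma_j$ leads from $(\omega,t)$ to $(\omega+\pi(\sigma_j),t)$.
3. From $(\omega,t)$, each test that does not clash with $t$ at $\omega$ leads to $\top$.
4. From each main state, a *closing path* labelled $\#d^{6+\beta}\#$ leads through fresh states to the initial state. Here $\beta=4$ at $\top$, $\beta=1$ at $(\omega,t)$ with $t$ a check, and $\beta=0$ otherwise.

Let $A$ be the minimization of this automaton, and put $D_i=\{i,i+1\}$. At rate $1$, a probe of agent $i$ will have to use $D_i$ or $D_{i-1}$, and this choice encodes a truth value. A check will have to leave out one of $D_1,D_2,D_3$, which it can do only if its clause is satisfied.

**Lemma 7.** If the constraint system has no solution, then $\rho(A)>1$. This remains true if further agents with empty event sets are added.

**Lemma 8.** If the constraint system has a solution, then $\rho(A)\le1$.

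*Proofs:* Appendices E and F.

**Theorem 4.** For each fixed $n\ge5$, it is undecidable whether a task with $n$ agents has $\rho(A)\le1$. Moreover, some task with $n$ agents has an optimal rate that no finite protocol attains.

*Proof:* The first claim follows from Lemmas 6–8. By Theorem 2, the property $\rho(A)>1$ is semi-decidable. If finite protocols always attained the optimum, enumerating them would semi-decide $\rho(A)\le1$, contradicting the first claim. ∎

## IV. CONCLUSIONS

We studied the minimum-communication question of [1] at the level of individual messages, for finite deterministic tasks and rendezvous communication. One explicit protocol is within a factor $O(m)$ of the necessary communication on every execution, up to an additive $m$, and this order cannot be improved. The optimal worst-case rate can be approximated for every team. It can be computed exactly for up to four agents, while comparing it with $1$ is undecidable from five agents on.

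The procedures of Theorems 2 and 3 are exhaustive, and we make no claim about their efficiency. Charging for message length or for blocked attempts gives different problems, which are not treated here.

## V. APPENDIX

### A. Proof of Lemma 3

Start with the compatible sets $U_j$ of prefixes of $s|_j$. We replace them by the sets of $T_j$-paths, one index $i$ at a time. Let $y$ range over interleavings of strings from the current sets $U_j$, $j\ne i$. Compatibility gives two facts.

- If $p$ is a state on the path $s|_i$, then $p\cdot y$ is defined and depends only on $p$ and the strings interleaved.
- If $(p,e)\in T_i$, then $p\cdot ye=p\cdot ey$.

By induction on length, every interleaving $t$ of a $T_i$-path $u$ with $y$ is legal at $q$ and satisfies $q\cdot t=(q\cdot u)\cdot y$. The first fact handles a last letter from $y$, and the second a last letter from $u$. So the replacement preserves compatibility.

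For the test, we claim that $(T_l)$ is safe if and only if

$$q\cdot u_1\cdots u_n\,ee'=q\cdot u_1\cdots u_n\,e'e,\quad\text{both sides defined}, \tag{2}$$

whenever the $u_l$ are $T_l$-paths, $i\ne j$, $u_ie$ is a $T_i$-path and $u_je'$ is a $T_j$-path.

Necessity is clear. For sufficiency, use induction on the total length of a tuple of paths. A tuple with at most one nonempty path is trivial. Otherwise take any two nonempty paths $u_ie$ and $u_je'$ in it. By induction, the interleavings ending in $e'$ lead to the left side of (2), and those ending in $e$ lead to the right side.

Once the two transitions carrying $e$ and $e'$ are fixed, the possible states $q\cdot u_1\cdots u_n$ are found by $n$ successive reachability searches in the products $T_l\times A$, with a sink for undefined transitions. Hence (2) can be checked in polynomial time. ∎

### B. Proof of Lemma 4

A protocol has *horizon* $h$ if no run contains more than $h$ consecutive non-broadcast actions. Choose $\Pi$ with $\rho(\Pi)+n/N<r$.

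*Imposing a horizon.* Give each agent a counter, initially $0$. An action $(e,S)$ with $S\ne[n]$ is now enabled only if it is enabled in $\Pi$ and all counters in $S$ are below $N$. It increments these counters.

The broadcast of $e$ is enabled if $\Pi$ enables some $(e,S)$ such that $S=[n]$ or a counter in $S$ equals $N$. It simulates the first such action, in a fixed order, and resets all counters.

The same events are enabled as before, so this is a protocol, and it has horizon $h=nN$. A broadcast that replaces a smaller action follows at least $N$ non-broadcast actions since the last reset. The rate therefore grows by at most $n/N$ and remains below $r$.

*Forgetting at broadcasts.* Let $\phi(q)$ be the infimum of $\sup_x\xi(x)$ over all protocols of horizon $h$ for $A$ started at $q$. Then $\phi\ge0$ and $\phi(q_0)<\infty$. Since excesses are discrete, each finite $\phi(q)$ is attained by a protocol $\Pi_q$. If a run $x$ of $\Pi_q$ ends with its first broadcast, in task state $q'$, then (F1) gives

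$$\xi(x)+\phi(q')\le\phi(q). \tag{3}$$

Define a protocol that starts with $\Pi_{q_0}$ and, at every broadcast, restarts all agents in $\Pi_{q'}$, where $q'$ is the new task state. The participants of a broadcast know $q'$ by (F1). Summing (3), and bounding the last unfinished segment by its value of $\phi$, shows that every run has excess at most $\phi(q_0)$. Each agent stores a task state $q$ and a local state reached in $\Pi_q$ within $h$ actions, which gives the stated bound. ∎

### C. Proof of Lemma 5

Choose a protocol $\Pi$ whose excess is bounded above. Let $M$ be the finite monoid of partial maps $Q\to Q$ induced by strings, composed from left to right. The *effect* $[u]\in M$ of a word of actions is the map induced by its label.

**Step 1: shortening solo activity.** We build a system $\Pi_1$. Its local states are the pairs $(z_i,\mu_i)$ such that some solo word executable from $z_i$ in $\Pi$ has effect $\mu_i$. Fix a shortest such word $u(z_i,\mu_i)$, and let $\langle z_i,\mu_i\rangle$ be the local state it reaches. Initially $z$ is the initial state of $\Pi$ and all $\mu_i=1$.

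An action is enabled in $\Pi_1$ if $\Pi$ enables it at the states $\langle z_i,\mu_i\rangle$. A solo action $a$ replaces $\mu_i$ by $\mu_i[a]$. A joint action applies its map in $\Pi$ to the states $\langle z_i,\mu_i\rangle$, obtaining $z_i'$, and sends its participants to $(z_i',1)$.

For each run $x$ of $\Pi_1$ ending in $(z,\mu)$, we claim that $\Pi$ has a run $y$ ending in $z$ such that

$$y\,u(z_1,\mu_1)\cdots u(z_n,\mu_n)$$

leads to the same task state as $x$ and has excess at least $\xi(x)$. This follows by induction, using (F1) to reorder independent actions. For a solo action $a$ of agent $i$, move $u(z_i,\mu_i)$ to the end and replace $u(z_i,\mu_i)a$ by $u(z_i,\mu_i[a])$, which has the same effect and is no longer. For a joint action, append its participants' solo words and the action to $y$.

Thus $\Pi_1$ is a protocol with excess bounded above. From now on we work in $\Pi_1$.

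**Step 2: choosing representatives.** A tuple of local states is *resting* if all its $\mu_i$ equal $1$. Let $R$ be the set of reachable resting global states, written simply as $z$. Let $\psi(z)$ be the largest excess of a run ending in $z$.

The *profile* of $z\in R$ consists of $\theta(z)$ and the set of pairs $(\mu,a)$ such that $(z,\mu)$ is reachable from $z$ by solo actions and enables $a$. There are at most $P=|Q|\,2^{|M|^n|\Sigma|}$ profiles. From two states with equal profiles, the same solo words are executable, and they lead to the same $\mu$, task state and enabled actions. In each profile fix a state maximizing $\psi$, and let $z^*$ be the one fixed for the profile of $z$.

For $b\in R$ and $S\subseteq[n]$, with complement $\bar S$, let $Y_{b,S}$ be the set of resting $S$-tuples reachable from $b_S$ by actions whose participants lie in $S$. Let $\psi_{b,S}(y)$ be the largest excess of such a word reaching $y$. It exists because the word can be appended to a run ending in $b$.

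Group the tuples $y\in Y_{b,S}$ by the task state $\theta(y,b_{\bar S})$. In each group fix a tuple maximizing $\psi_{b,S}$, and let $y^\circ$ be the one fixed for the group of $y$. For $y\in Y_{b,S}$ and $y'\in Y_{b,\bar S}$, concatenating words shows that $(y,y')\in R$ and

$$\psi(b)+\psi_{b,S}(y)+\psi_{b,\bar S}(y')\le\psi(y,y'). \tag{4}$$

**Step 3: the finite automaton.** The states of $G$ are the tuples $(b,\kappa,z,\mu)$ such that:

- $b$ is the representative of a profile;
- $\kappa=\{S,\bar S\}$ is an unordered pair of complementary sets of agents;
- for both $S\in\kappa$, the tuple $z_S$ is $b_S$ or some $y^\circ$ with $y\in Y_{b,S}$;
- $(z,\mu)$ is reachable from $z$ by solo actions.

There are at most $B=P\,2^n(|Q|+1)^2|M|^n$ states, independently of $r$ and $\Pi$. The initial state is $(z_0^*,\{[n],\emptyset\},z_0^*,1)$, where $z_0$ is the initial state of $\Pi_1$.

The enabled actions are those of $\Pi_1$ at $(z,\mu)$. A solo action updates $\mu$ as in $\Pi_1$. A joint action with participants $S$ has two stages.

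- *Switch.* If $S\notin\kappa$, replace the state by $(z^*,\{S,\bar S\},z^*,\mu)$.
- *Update.* Apply the action to $(z_S,\mu_S)$ in $\Pi_1$, obtaining a resting tuple $y\in Y_{b,S}$. Set $z_S:=y^\circ$ and $\mu_S:=1$.

A switch preserves the task state and the enabled actions, by equality of profiles. Replacing $y$ by $y^\circ$ also preserves the task state. Indeed, the two global states are reached from $(y,b_{\bar S})$ and $(y^\circ,b_{\bar S})$ by the same word of actions inside $\bar S$. So $\theta(z,\mu)$ is always the true task state, and $G$ satisfies (1).

Let $a,a'$ be independent. If both are joint, their participants are complementary because $n\le4$, so they call for the same switch. A switch also commutes with solo updates. In either order, the two actions therefore amount to the same switch, if any, followed by their two updates. These updates leave $b$ and $\kappa$ fixed and act on disjoint components. Hence $G$ is a diamond automaton.

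**Step 4: the cost.** For a state of $G$ with $\kappa=\{S,\bar S\}$, put

$$\Psi=\psi(b)+\psi_{b,S}(z_S)+\psi_{b,\bar S}(z_{\bar S}).$$

By (4), $\Psi\le\psi(z)\le\psi(z^*)$. The empty word gives $\psi_{b,S}(b_S)\ge0$. So $\Psi$ is bounded above, is initially nonnegative, and does not decrease at a switch.

For a run $x$ of $G$, let $u_i$ be the solo word performed by agent $i$ since its last joint action, or since the start. We claim that $u_i$ leads from $(z_i,1)$ to $(z_i,\mu_i)$ in $\Pi_1$, and that

$$\xi(x)\le\Psi+\sum_i\xi(u_i).$$

Solo actions and switches preserve both statements. In the update for a joint action $a$, the words $u_i$ with $i\in S$, followed by $a$, lead from $z_S$ to $y$. Hence

$$\psi_{b,S}(y^\circ)\ge\psi_{b,S}(y)\ge\psi_{b,S}(z_S)+\sum_{i\in S}\xi(u_i)+\xi(a),$$

which proves the claim. Since $\xi(u_i)\le0$, the excess of $G$ is bounded above, and its rate is at most $r$. ∎

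### D. Proof of Lemma 6

The group $W$ is generated by the reflections in the sides of a right-angled hyperbolic pentagon. Each element of finite order is conjugate into some $\langle\sigma_i,\sigma_{i+1}\rangle$ [20], on which $\pi$ is injective. So $\ker\pi$ is torsion-free. It also preserves orientation and has finite index, and is therefore the fundamental group of a closed orientable hyperbolic surface. By Lemma 2, the domino problem on $W$ is undecidable.

Given a domino instance, let $V_j$ encode a pair of colours. These stand for the colours at the even-length and odd-length ends of an edge $\{w,w\sigma_j\}$. Let $\varphi_\omega$ require that the $j$th pair and its reverse lie in $R_{\sigma_j}$, for every $j$. Let it also require that the five first components agree if $\omega$ has even weight, and that the five second components agree otherwise. Convert these formulas to 3-CNF using extra variables outside the $V_j$. A solution exists exactly when a valid colouring does. ∎

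### E. Proof of Lemma 7

Take $r=1$, so that $(e,S)$ has excess $|S|-2$. Any execution of a closing path has excess at least $-\beta$. A *round* is a run from the initial task state to the end of the first closing path. By compactness, there is $N$ such that the constraints have no solution on the elements of $W$ of length at most $N$.

We claim that every protocol has a round of positive excess with at most $N+1$ moves and at most one test. Such a round has length at most $N+11$. By (F1) the claim applies again after it, so $\rho(A)\ge1+1/(N+11)$.

Suppose that some protocol has no such round. Then every word of at most $N+1$ moves is executable with participants exactly $loc(\sigma_j)$ at each move $\sigma_j$. Otherwise the first larger action, followed by the closing path, would give positive excess.

Let $x$ be such a run with $|x|\le N$, and let $\omega=\pi(x)$. For the same reason, every action enabled after $x$ has at most two participants if it is a probe, and at most three if it is a check. We now apply (F2).

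- The move $\sigma_i$ is illegal after a probe of agent $i$. So the probe's set contains $i$ and meets $\{i-1,i+1\}$. It is $D_i$ or $D_{i-1}$.
- Every move is illegal after a check. So the agents of $\mathbb Z_5$ that a check leaves out include no pair $\{j-1,j+1\}$. There are at least two of them, and agent $0$ is not among them. The check's set is therefore $\mathbb Z_5\setminus D_k$ for some $k\in\{1,2,3\}$.

If $g(v,\omega,i+1)$ is enabled with $D_{i+1}$, the clashing probe $g(v,\omega,i)$ cannot be enabled with the disjoint set $D_{i-1}$. So it is enabled with $D_i$. Going around the five agents leaves two cases.

- For every $i$, $g(v,\omega,i)$ is enabled with $D_i$. Put $\chi_x(v)=1$.
- For every $i$, it is enabled with $D_{i-1}$ and not with $D_i$. Put $\chi_x(v)=0$.

Suppose $\chi_x$ falsifies a clause $C$ of $\varphi_\omega$. Then the probe of $\ell_k$ is enabled with $D_k$ for each $k=1,2,3$. The set of $f_C$ is disjoint from one of these, contradicting (F2). So $\chi_x$ satisfies $\varphi_\omega$.

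Let $v\in V_j$ and $|x|<N$. The probes $g(v,\pi(x),j+2)$ and $g(v,\pi(x\sigma_j),j+2)$ are the same event, and $D_{j+2}$ is disjoint from $loc(\sigma_j)$. The move does not affect whether this probe is enabled with $D_{j+2}$. Hence $\chi_x(v)=\chi_{x\sigma_j}(v)$.

Finally, any two shortest words for an element of $W$ differ by exchanges of commuting generators [20], so they lead to the same global state. Define $\chi_w=\chi_x$ for a shortest word $x$ of $w$. On an edge $\{w,w\sigma_j\}$, a shortest word for the shorter end extends by $\sigma_j$ to one for the longer end. We have thus solved the constraints on all elements of length at most $N$, a contradiction. ∎

### F. Proof of Lemma 8

Let $(\chi_w)$ be a solution.

**Step 1: participants for the tests.** For each $w\in W$ we assign a set $S(t,w)$ to each test $t$.

Let $g$ be a probe of agent $i$ for the variable $v$. Suppose the four-element coset $w\langle\sigma_{i+2},\sigma_{i+3}\rangle$ contains some $w'$ with $g=g(v,\pi(w'),i)$. Put $S(g,w)=D_i$ if $\chi_{w'}(v)=1$, and $S(g,w)=D_{i-1}$ otherwise. Two different choices of $w'$ differ by a generator $\sigma_j$ with $v\in V_j$, so they give the same value. If there is no such $w'$, put $S(g,w)=D_i$. The function $S(g,\cdot)$ is constant on these cosets.

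Let $\omega=\pi(w)$. The probes $g(v,\omega,i)$ and $g(v,\omega,i+1)$ receive $D_i,D_{i+1}$ or $D_{i-1},D_i$. In both cases their sets intersect.

Let $C$ be a clause of $\varphi_\omega$. The probe of $\ell_k$ receives $D_k$ if $\ell_k$ is false, $D_{k-1}$ if it is true and negative, and $D_{k+1}$ if it is true and positive. Choose $k$ to index the last true negative literal or, if there is none, the first true positive literal. Since negative literals come first, none of the three probes receives $D_k$. Put $S(f_C,w)=\mathbb Z_5\setminus D_k$, which meets all three of their sets. For a clause outside $\varphi_\omega$, use $\mathbb Z_5\setminus D_1$. We have obtained:

$$\text{if } t,t' \text{ clash at }\pi(w),\text{ then } S(t,w)\cap S(t',w)\ne\emptyset. \tag{5}$$

**Step 2: the protocol.** Within a round, a set $S$ *sees* an action if that action involves an agent of $S$, or shares a participant with a later action that $S$ sees. The actions seen form the *view* of $S$. All other actions avoid $S$ and can be commuted to the end of the run. Each agent stores its own view up to commutation. The participants of an action can then compute their joint view, as is standard for causal memory [14].

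The rules are as follows.

- **(R1)** The move $\sigma_j$ is enabled with $loc(\sigma_j)$ if that set sees no test, or sees exactly one test, which is a probe of an agent $i$ with $j\in\{i+2,i+3\}$.
- **(R2)** A test $t$ is enabled with $S$ if the view of $S$ contains only moves, with product $w\in W$, and $S=S(t,w)$.
- **(R3)** The event $\#$ and every legal second test are enabled with all five agents. After such an action, only the rest of the closing path is enabled, with the smallest possible sets. The agents then start a new round.

Consider a run of moves with product $w$. The only move avoiding $D_i$ is $\sigma_{i+3}$, the only move avoiding $D_{i-1}$ is $\sigma_{i+2}$, and no move avoids $\mathbb Z_5\setminus D_k$. By constancy on cosets, R2 enables each test $t$ with exactly the set $S(t,w)$.

**Step 3: only legal events are enabled.** We use the following observation.

(∗) Let $T$ be the set of a probe of agent $i$, and let $T'$ be a set assigned to a test, disjoint from $T$. If $\sigma_{i+2}$ or $\sigma_{i+3}$ meets $T$, it also meets $T'$.

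Indeed, for $T=D_i$ the move in question is located at $\{i+1,i+3\}$, and $T'$ contains $i+3$. For $T=D_{i-1}$ it is located at $\{i+2,i+4\}$, and $T'$ contains $i+2$.

Let $x$ be a legal run of the current round that uses only R1 and R2. We check every action these rules enable after $x$. If $x$ contains no test, all moves and tests are legal.

Suppose $x$ contains one test $t$, with set $T$. An enabled move that sees $t$ is legal by R1. A move that does not see $t$ avoids $T$. Then $t$ is a probe of some agent $i$ and the move is $\sigma_{i+2}$ or $\sigma_{i+3}$, so it is legal.

If a second test $t'$ is enabled with $T'$ by R2, then $T'$ does not see $t$, and in particular $T\cap T'=\emptyset$. By (∗), all moves after $t$ in $x$ avoid $T$, since otherwise $T'$ would see $t$. So $t$ commutes to the end of $x$, leaving a run of moves with some product $w$, after which both tests are enabled. Hence $T=S(t,w)$ and $T'=S(t',w)$. By (5), the tests do not clash at $\pi(w)$, and $t'$ is legal.

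Suppose $x$ contains two tests. Their sets are disjoint and cover at least four agents, so every action of R1 or R2 meets one of them and sees that test. This disables R2. It also disables R1, because a move permitted by that test would, by (∗), see the other test too.

**Step 4: correctness and cost.** All runs using R1 and R2 are therefore legal. Their task state depends only on the parity of the moves and on the tests performed, so the five agents can evaluate R3. Every legal event has an enabled action: moves by R1, first tests by R2, and the others by R3. This proves (1).

Take $r=1$. Moves have excess $0$. A first test has excess $0$ if it is a probe and $1$ if it is a check. A second test has excess at most $3$, and the closing path has excess $-\beta$. Every complete round thus has excess at most $0$, and every partial round at most $7$. The rate is at most $1$. ∎

## REFERENCES

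[1] M. Karimadini and H. Lin, "Communicate only when necessary: Cooperative tasking for multi-agent systems," arXiv:1106.3134, 2011.

[2] M. Karimadini and H. Lin, "Cooperative tasking for deterministic specification automata," arXiv:1101.2002, 2011.

[3] M. Karimadini and H. Lin, "Fault-tolerant cooperative tasking for multi-agent systems," arXiv:1101.2003, 2011.

[4] J. Komenda, T. Masopust, and J. H. van Schuppen, "Coordination control of discrete-event systems revisited," arXiv:1307.4332, 2013.

[5] K. Rudie, S. Lafortune, and F. Lin, "Minimal communication in a distributed discrete-event system," *IEEE Trans. Automatic Control*, vol. 48, 2003.

[6] W. Wang, S. Lafortune, and F. Lin, "Minimization of communication of event occurrences in acyclic discrete event systems," *IEEE Trans. Automatic Control*, vol. 53, 2008.

[7] Y. Abd Alrahman and N. Piterman, "On reconfigurable bisimulation, with an application to the distributed synthesis problem," arXiv:2505.21672, 2025.

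[8] M. Lehaut and N. Piterman, "Adding reconfiguration to Zielonka's asynchronous automata," arXiv:2305.01425, 2023.

[9] A. T. Clements, M. F. Kaashoek, N. Zeldovich, R. T. Morris, and E. Kohler, "The scalable commutativity rule: Designing scalable software for multicore processors," in *Proc. SOSP*, 2013.

[10] W. Zielonka, "Notes on finite asynchronous automata," *RAIRO Theoretical Informatics and Applications*, vol. 21, 1987.

[11] A. Ştefănescu, J. Esparza, and A. Muscholl, "Synthesis of distributed algorithms using asynchronous automata," in *Proc. CONCUR*, 2003.

[12] P. Gastin, B. Lerman, and M. Zeitoun, "Distributed games with causal memory are decidable for series-parallel systems," in *Proc. FSTTCS*, 2004.

[13] H. Gimbert, "On the control of asynchronous automata," arXiv:1601.05176, 2016.

[14] H. Gimbert, "Distributed asynchronous games with causal memory are undecidable," *Logical Methods in Computer Science*, vol. 18, no. 3, 2022.

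[15] N. Aubrun, S. Barbieri, and E. Moutot, "The domino problem is undecidable on surface groups," in *Proc. MFCS*, 2019; arXiv:1811.08420.

[16] N. Aubrun, S. Barbieri, and E. Jeandel, "About the domino problem for subshifts on groups," in *Sequences, Groups, and Number Theory*. Birkhäuser, 2018.

[17] D. D. Sleator and R. E. Tarjan, "Amortized efficiency of list update and paging rules," *Communications of the ACM*, vol. 28, 1985.

[18] S. Roy et al., "The homeostasis protocol: Avoiding transaction coordination through program analysis," in *Proc. SIGMOD*, 2015.

[19] A. Ehrenfeucht and J. Mycielski, "Positional strategies for mean payoff games," *International Journal of Game Theory*, vol. 8, 1979.

[20] M. W. Davis, *The Geometry and Topology of Coxeter Groups*. Princeton University Press, 2008.
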